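# A SHORT PROOF OF THE HIERARCHY THEOREM FOR LEARNING LIMITING PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Case, Jain and Sharma that, for each $n$, some class of computable functions can be learned exactly by $(n+1)$-iterated limit programs but cannot be learned by $n$-iterated limit programs, even with finitely many errors. The original proof treats $n=1$ by running infinitely many processes, each with its own substages, inside a diagonalization against the learner. Here those processes are replaced by a one-line recursion which does not involve the learner and which works for every $n$. The idea is to diagonalize against a single number, the eventual value of a program, and to use the approximations to the diagonal value as the function to be learned. No recursion theorem, oracle, or fact about the arithmetical hierarchy is needed.

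*Keywords:* Inductive Inference; Iterated Limits; Diagonalization.

## 1 Preliminaries

### 1.1 Notation

We write $N$ for $\{0,1,2,\ldots\}$ and $\mathcal R$ for the class of total computable functions from $N$ to $N$. The symbol $*$ is ordered above every member of $N$. We fix a computable pairing bijection $\langle\cdot,\cdot\rangle$ and an acceptable programming system $\varphi$. Tuples and strings are tacitly coded as numbers, and $z,w$ range over tuples. The only facts used about $\varphi$ are the existence of a universal program and the s-m-n theorem [8].

A *string* is a finite sequence of natural numbers. The length of $\sigma$ is $|\sigma|$, and $f[m]$ is the string $(f(0),\ldots,f(m-1))$.

An undefined value counts as different from every number. For partial functions, $\eta=^k\theta$ says that they differ at no more than $k$ arguments, and $\eta=^*\theta$ says that they differ at finitely many. We write $\lim_t\theta(t)=y$ if $\theta(t)$ is defined and equal to $y$ for all sufficiently large $t$. If there is no such $y$, the limit is undefined.

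### 1.2 Function Inference

A *machine* $\mathbf M$ is a total computable map from strings to $N$. Following Gold [6], we say that $\mathbf M$ *converges* to $p$ on $f$ if $\lim_m\mathbf M(f[m])=p$.

Let $\mathbf M_i(\sigma)=\varphi_i(\tau)$, where $\tau$ is the longest prefix of $\sigma$ on which program $i$ halts within $|\sigma|$ steps. If there is no such prefix, let $\mathbf M_i(\sigma)=0$. This gives an effective list of machines. If $\varphi_i$ is a machine and converges to $p$ on $f$, then so does $\mathbf M_i$. It therefore suffices to diagonalize against $\mathbf M_0,\mathbf M_1,\ldots$.

## 2 Limiting Programs

### 2.1 Definition and Background

**Definition 1** [2] For $n\in N$, let
$$\varphi^n_p(z)=\lim_{t_1}\cdots\lim_{t_n}\varphi_p(z,t_1,\ldots,t_n).$$
We call $\varphi^n_p$ a $\mathbf{Lim}^n$-*function*, and $p$ a $\mathbf{Lim}^n$-*program* for it.

Thus the $\mathbf{Lim}^0$-functions are the partial computable functions, and the $\mathbf{Lim}^{n+1}$-functions are the limits of $\mathbf{Lim}^n$-functions. As in [2], both $\varphi_p$ and the inner limits may be partial.

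Computation in the limit was studied by Shoenfield [10], Gold [5] and Putnam [7]. Its iteration was studied by Schubert [9] and by Criscuolo, Minicozzi and Trautteur [4]. We need only the following two rules.

**(R1)** The $\mathbf{Lim}^n$-functions include the computable functions. They are closed under substitution of total computable functions for arguments, and under definition by decidable cases.

**(R2)** If $h(w,t)$ is a total $\mathbf{Lim}^n$-function, then so are its maximum and minimum as $t$ ranges over a nonempty finite interval computed from $w$.

For both rules, perform the operation on the underlying $\varphi$-programs before taking limits. In (R1), the substitutions and cases do not depend on the limit variables. In (R2), finitely many convergent sequences are all defined and constant from some point on, so their maximum or minimum commutes with the limit. Apply this observation $n$ times, from the outermost limit inwards. In both rules, the new program is obtained effectively from $n$ and the given programs.

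### 2.2 Monotone Diagonalization

The next lemma says that a $\mathbf{Lim}^n$-function can be avoided at every argument by taking one further limit, and that this limit can be monotone.

**Lemma 2** *For every $\mathbf{Lim}^n$-function $\psi(z)$ there is a total $\{0,1\}$-valued $\mathbf{Lim}^n$-function $g(z,x)$, nondecreasing in $x$ for even $n$ and nonincreasing in $x$ for odd $n$, such that*
$$(\forall z)\,[\,\lim_x g(z,x)\ne\psi(z)\,].$$
*A program for $g$ can be computed from $n$ and a program for $\psi$.*

*Proof.* We use induction on $n$. For $n=0$, let $g(z,x)=1$ if the computation of $\psi(z)$ returns $0$ within $x$ steps, and let $g(z,x)=0$ otherwise.

Now let $\psi(z)=\lim_t\theta(z,t)$, where $\theta$ is a $\mathbf{Lim}^n$-function. The induction hypothesis gives a function $h(z,t,s)$ whose limit $H(z,t)=\lim_s h(z,t,s)$ differs from $\theta(z,t)$ everywhere. If $n$ is even, put
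$$g(z,x)\;=\;\max_{t\ge x}H(z,t)\;=\;\lim_s\,\max_{x\le t\le x+s}h(z,t,s).\tag{1}$$
The two expressions agree because $h$ is nondecreasing in $s$: each is $1$ if $h(z,t,s)=1$ for some $t\ge x$ and some $s$, and each is $0$ otherwise. If $n$ is odd, replace $\max$ by $\min$. The same reason then applies with $0$ and $1$ exchanged.

By the first expression, $g$ is total and monotone in the required direction. By the second expression and (R2), it is a $\mathbf{Lim}^{n+1}$-function whose program is found effectively.

Finally, let $c=\lim_x g(z,x)$. Each $g(z,x)$ equals $H(z,t)$ for some $t\ge x$, so $H(z,t)=c$ for infinitely many $t$. For these $t$ we have $\theta(z,t)\ne c$. Hence $\psi(z)\ne c$. ∎

We now read the approximation variable $x$ as an ordinary input.

**Corollary 3** *Effectively in $n$, one can find a total $\{0,1\}$-valued $\mathbf{Lim}^{n+1}$-function $g_n(p,x)$ such that, for every $p$, the function $g_n(p,\cdot)$ is eventually constant and $g_n(p,\cdot)\ne^*\varphi^n_p$.*

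*Proof.* By universality, $\psi(p)=\lim_x\varphi^n_p(x)$ is a $\mathbf{Lim}^{n+1}$-function. Apply Lemma 2 to obtain $g_n$. Then $g_n(p,\cdot)$ has a limit different from $\psi(p)$. If $g_n(p,\cdot)=^*\varphi^n_p$, the two functions would have the same limit. ∎

The step (1) uses the classical device of merging two quantifiers of the same kind and approximating them by bounded search. See [4, 9] for the connection between quantifiers and iterated limits, and [11] for alternating suprema and infima in the setting of real numbers.

## 3 Learning Limiting Programs

### 3.1 Definitions

**Definition 4** [2] Let $\mathcal C\subseteq\mathcal R$, $n\in N$ and $b\in N\cup\{*\}$.

(a) $\mathcal C\in\mathbf{Lim}^n\mathbf{Ex}^b$ if some machine converges, on each $f\in\mathcal C$, to a $p$ with $\varphi^n_p=^b f$.

(b) $\mathcal C\in\mathbf{Lim}^*\mathbf{Ex}^b$ if some machine converges, on each $f\in\mathcal C$, to a pair $\langle m,p\rangle$ with $\varphi^m_p=^b f$.

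We omit the superscript $b$ when it is $0$, and write $\mathbf{Ex}^b$ for $\mathbf{Lim}^0\mathbf{Ex}^b$. For a comparison of limiting programs with another kind of higher order hypothesis, see [1].

### 3.2 Results

The main theorem is Theorem 15 of Case, Jain and Sharma [2].

**Theorem 5** $(\forall n)\,[\,\mathbf{Lim}^{n+1}\mathbf{Ex}-\mathbf{Lim}^n\mathbf{Ex}^*\ne\emptyset\,]$.

*Proof.* Fix an effective list $\tau_0,\tau_1,\ldots$ in which every string occurs infinitely often. Given $n$ and $i$, let $\sigma_0$ be the string whose only entry is $\langle n,i\rangle$, and let
$$\sigma_{s+1}=\begin{cases}\tau_s&\text{if $\tau_s$ extends $\sigma_s$ and }\mathbf M_i(\tau_s)\ne\mathbf M_i(\sigma_s);\\ \sigma_s&\text{otherwise.}\end{cases}$$
Write the function of Corollary 3 as $g_n(p,x)=\lim_s\theta_n(p,x,s)$, where $\theta_n$ is the $\mathbf{Lim}^n$-function obtained by omitting its outermost limit. Define
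$$f_{n,i}(x)=\lim_s\begin{cases}\sigma_s(x)&\text{if }x<|\sigma_s|;\\ \theta_n(\mathbf M_i(\sigma_s),x,s)&\text{otherwise.}\end{cases}$$
By (R1), $f_{n,i}$ has a $\mathbf{Lim}^{n+1}$-program $q(n,i)$ computable from $n$ and $i$. There are two cases.

*Case 1: $\sigma_s$ changes infinitely often.* Then $f_{n,i}=\bigcup_s\sigma_s$ is total and computable. The machine $\mathbf M_i$ does not converge on it.

*Case 2: $\sigma_s$ has a final value $\sigma$.* Let $p=\mathbf M_i(\sigma)$. Since every string is tested infinitely often, $\mathbf M_i$ outputs $p$ on all extensions of $\sigma$. The function $f_{n,i}$ extends $\sigma$ and equals $g_n(p,x)$ at every $x\ge|\sigma|$. It is therefore total and eventually constant, hence computable. The machine $\mathbf M_i$ converges to $p$ on it, but $f_{n,i}\ne^*\varphi^n_p$ by Corollary 3.

Thus $\mathcal C_n=\{f_{n,i}\mid i\in N\}$ is a subset of $\mathcal R$ and is not in $\mathbf{Lim}^n\mathbf{Ex}^*$. The machine which reads $f(0)=\langle n,i\rangle$ and thereafter outputs $q(n,i)$ shows that $\mathcal C_n\in\mathbf{Lim}^{n+1}\mathbf{Ex}$. ∎

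The closest earlier argument, and the only earlier proof known to me, is that of [2], which is written out for $n=1$. The search for mind changes is standard (see [3]), and the plan of following an unsuccessful search with an eventually constant tail is due to [2]. Indeed, for $n=1$ our recursion unwinds to
$$g_1(p,x)=\lim_s\lim_u\ \min_{x\le y\le x+s}\ \max_{s\le t\le s+u}\ [\,\varphi_p(y,t)\text{ returns $0$ within $u$ steps}\,],$$
where the brackets denote a truth value in $\{0,1\}$. This formula gives exactly the tail that [2] produces with its infinite family of dovetailed steps $3.x$ and their substages. The simplification lies in recognizing that tail as a monotone approximation which avoids $\lim_x\varphi^1_p(x)$. This description carries over to all $n$ by induction, and leaves no partially written programs or interrupted processes to keep track of.

The same functions also give Theorem 16 of [2].

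**Corollary 6** $\mathbf{Lim}^*\mathbf{Ex}-\bigcup_{n\in N}\mathbf{Lim}^n\mathbf{Ex}^*\ne\emptyset$.

*Proof.* The class $\bigcup_n\mathcal C_n$ contains each $\mathcal C_n$, so it lies in no $\mathbf{Lim}^n\mathbf{Ex}^*$. To learn it, read $f(0)=\langle n,i\rangle$ and output $\langle n+1,q(n,i)\rangle$. ∎

To obtain the complete comparison of the criteria, one also needs the separation by number of errors, Theorem 8 of [2]. It is independent of Theorem 5 and is included for completeness. The argument is essentially that of [2], which builds on Case and Smith [3].

**Theorem 7** $(\forall k)\,[\,\mathbf{Ex}^{k+1}-\mathbf{Lim}^*\mathbf{Ex}^k\ne\emptyset\,]$.

*Proof.* Uniformly in $i$, we enumerate a partial computable function $\eta_i$ in rounds, starting with $\eta_i(0)=i$. At the start of a round, the part defined so far is a string $\sigma$. For $m=0,1,\ldots$, test whether
$$\mathbf M_i(\sigma\,y^{k+1}\,0^m)\ne\mathbf M_i(\sigma)\quad\text{for some }y\le k+1,$$
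where exponents denote repetition. If so, extend $\eta_i$ to this string for the least such $y$, and start a new round. If not, set $\eta_i(|\sigma|+k+1+m)=0$ and try the next $m$. These zeros agree with all strings tested later in the round.

If there are infinitely many rounds, then $\eta_i$ is total and $\mathbf M_i$ does not converge on it.

Otherwise, let $\sigma$ begin the last round. Then $\eta_i$ is undefined at exactly $k+1$ places, and $\mathbf M_i$ converges to $\mathbf M_i(\sigma)$ on each of its $k+2$ completions $\sigma\,y^{k+1}\,0\,0\cdots$ with $y\le k+1$. The function named by this hypothesis takes at most $k+1$ values at those places. For some $y$, it is therefore wrong at all $k+1$ of them.

Hence $\{f\in\mathcal R\mid f\text{ extends }\eta_{f(0)}\}$ is not in $\mathbf{Lim}^*\mathbf{Ex}^k$. Outputting a program for $\eta_{f(0)}$ shows that it is in $\mathbf{Ex}^{k+1}$. ∎

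This yields the classification stated as Corollary 18 in [2].

**Corollary 8** *For all $a,b,a',b'\in N\cup\{*\}$,*
$$\mathbf{Lim}^a\mathbf{Ex}^b\subseteq\mathbf{Lim}^{a'}\mathbf{Ex}^{b'}\iff a\le a'\text{ and }b\le b'.$$

*Proof.* The inclusions follow by adding dummy limit variables or, when $a<a'=*$, by pairing each hypothesis with $a$. If $a>a'$, then $a'$ is finite and Theorem 5 with $n=a'$ refutes the inclusion. If $b>b'$, then $b'$ is finite and Theorem 7 with $k=b'$ refutes it. ∎
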